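\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\stackrel{st}{=}}
\newcommand{\wrcm}{\stackrel{rc}{{}_w{\prec}^w}}

\begin{document}

\title[Orders for gamma and negative binomial convolutions]{A short proof of Zhang's stochastic orderings for gamma and negative binomial convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhang showed that sums of independent gamma (negative binomial) variables increase in the convolution order when their shapes and rates (success probabilities) increase in the weak reverse-coupled majorization order. He obtained the usual stochastic order when the same condition is put on the shapes and the logarithms of the rates (success probabilities). We give a short, self-contained proof, valid for all positive shapes. One summation by parts and one Poisson process settle both orders for negative binomial variables, and the gamma case follows by a scaling limit.
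\end{abstract}

\maketitle

\section{Introduction}

Lifetimes of standby systems, aggregate insurance claims and waiting times in Bernoulli trials are commonly modeled by sums of independent gamma or negative binomial variables. With unequal parameters such sums have unwieldy distributions, and one would like to compare them by looking at the parameters alone. Two comparisons concern us. The \emph{usual stochastic order} $X_1\leq_{st}X_2$ means that $P(X_1\geq t)\leq P(X_2\geq t)$ for all $t$. The stronger \emph{convolution order} $X_1\leq_{conv}X_2$ means that $X_2\eqd X_1+Z$ for some $Z\geq0$ independent of $X_1$, where $\eqd$ is equality in distribution.

For $\alpha,\beta>0$ and $0<p<1$, the gamma variable $G_{\alpha,\beta}$ and the negative binomial variable $N_{\alpha,p}$ are specified by
\begin{equation}\label{eq:transforms}
E\big(e^{-sG_{\alpha,\beta}}\big)=\Big(\frac{\beta}{\beta+s}\Big)^{\alpha},
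\qquad
E\big(z^{N_{\alpha,p}}\big)=\Big(\frac{p}{1-(1-p)z}\Big)^{\alpha},
\end{equation}
for $s\geq0$ and $0<z\leq1$. Write $\vec\alpha_r=(\alpha_{r1},\ldots,\alpha_{rn})$, and likewise $\vec\beta_r$ and $\vec p_r$. With independent summands, put
\[
\cG_r=\sum_{i=1}^nG_{\alpha_{ri},\beta_{ri}},\qquad
\cN_r=\sum_{i=1}^nN_{\alpha_{ri},p_{ri}},\qquad r=1,2.
\]

Orderings of these sums have a long history; see \cite{BDHP,BEP,MOA,Yu,ZB}. Zhang \cite[Theorem 1.2]{Zhang} unified and extended several of them in the theorem below, whose notation is explained in Section \ref{sec:def}.

\begin{theorem}[Zhang]\label{thm:main}
Let all $\alpha_{ri}$ and $\beta_{ri}$ be positive.
\begin{enumerate}
\item If $(\vec\alpha_1,\vec\beta_1)\geq^a(\vec\alpha_2,\vec\beta_2)$, then $\cG_1\leq_{conv}\cG_2$.
\item If $(\vec\alpha_2,\vec\beta_2)$ is oppositely ordered, $\vec\alpha_1\prec_w\vec\alpha_2$ and $\vec\beta_1\prec^w\vec\beta_2$, then $\cG_1\leq_{conv}\cG_2$.
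\item If $(\vec\alpha_1,\vec\beta_1)\wrcm(\vec\alpha_2,\vec\beta_2)$, then $\cG_1\leq_{conv}\cG_2$.
\item If $(\vec\alpha_2,\vec\beta_2)$ is oppositely ordered, $\vec\alpha_1\prec_w\vec\alpha_2$ and $\log\vec\beta_1\prec^w\log\vec\beta_2$, then $\cG_1\leq_{st}\cG_2$.
\item If $(\vec\alpha_1,\log\vec\beta_1)\wrcm(\vec\alpha_2,\log\vec\beta_2)$, then $\cG_1\leq_{st}\cG_2$.
\end{enumerate}
All five statements also hold with $\vec p_r\in(0,1)^n$ and $\cN_r$ in place of $\vec\beta_r$ and $\cG_r$.
\end{theorem}

The only earlier proof of the whole theorem that we know is the one in \cite{Zhang}. It establishes a series of identities for variables with random shape parameters, and uses them to compare distributions for each kind of parameter change in turn. Parts (2) and (4) then require the construction of a chain of such changes.

The proof given here compares distributions only once for each order. A negative binomial convolution can be written with a unit rate Poisson process $\Pi$ as
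\[
\sum_{k\geq1}\Pi(\lambda_k+\lambda_{k+1}+\cdots),\qquad
\lambda_k=\frac1k\sum_{i=1}^n\alpha_i(1-p_i)^k.
\]
Enlarging every $\lambda_k$ adds an independent variable to this sum. Enlarging every tail $\lambda_k+\lambda_{k+1}+\cdots$ increases it path by path. Now $\lambda_k$ has the form $\sum_i\alpha_if(p_i)$, and the tail has the form $\sum_i\alpha_if(\log p_i)$, in each case with $f$ nonnegative, decreasing and convex. A summation by parts shows that the hypotheses order all sums of the relevant form.

That inequality is Lemma \ref{lem:key}. Section \ref{sec:poisson} contains the representation and the passage to gamma variables. Parts (1)--(3) are proved in Section \ref{sec:conv}, and parts (4)--(5) in Section \ref{sec:st}. Beyond basic probability we use only the rearrangement inequality and the continuity theorem for Laplace transforms.

The numbers $\lambda_k$ form the L\'evy measure of the convolution, and ordering distributions through their L\'evy measures is a known idea \cite{ST}. The work closest to ours in method is that of Klenke and Mattner \cite[Section 6]{KM}, who use it to compare two single negative binomial variables. Treating the discrete case before the gamma case follows \cite{Zhang}. Our contribution is the reduction of all parts of Theorem \ref{thm:main} to one convexity inequality. Further related work is discussed in Remarks \ref{rem:classical}, \ref{rem:conv} and \ref{rem:st}.

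\section{Definitions}\label{sec:def}

The words increasing and decreasing are meant in the weak sense, $x^+=\max(x,0)$, and logarithms of vectors are taken coordinatewise. For $\vec x\in\R^n$, let $x_{(1)}\leq\cdots\leq x_{(n)}$ and $x_{[1]}\geq\cdots\geq x_{[n]}$ be its sorted coordinates. The two \emph{weak majorization} orders are
\[
\vec x\prec_w\vec y\iff\sum_{i\leq k}x_{[i]}\leq\sum_{i\leq k}y_{[i]},
\qquad
\vec x\prec^w\vec y\iff\sum_{i\leq k}x_{(i)}\geq\sum_{i\leq k}y_{(i)},
\]
where the inequalities are required for all $k\leq n$. \emph{Majorization}, $\vec x\prec\vec y$, means that both hold.

Pairs $(\vec x,\vec y)\in\R^n\times\R^n$ are identified if they differ by applying the same permutation to both vectors. A pair is \emph{oppositely ordered} if it can be indexed so that $\vec x$ is decreasing and $\vec y$ is increasing. In \cite{Zhang} this is written $(\vec x,\vec y)=^a(\vec x_\uparrow,\vec y_\downarrow)$.

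\begin{definition}[{\cite[Definition 4.15]{Zhang}}]\label{def:rc}
The \emph{weak reverse-coupled majorization order} $(\vec x_1,\vec y_1)\wrcm(\vec x_2,\vec y_2)$ holds if the second pair is reached from the first by finitely many moves of the following kinds:
\begin{enumerate}
\item[(i)] replace $(x_i,x_j)$ by a vector that majorizes it;
\item[(ii)] replace $(y_i,y_j)$ by a vector that majorizes it;
\item[(iii)] increase coordinates of $\vec x$;
\item[(iv)] decrease coordinates of $\vec y$.
\end{enumerate}
In (i) and (ii), $i\neq j$, and $(x_i-x_j)(y_i-y_j)\leq0$ must hold after the move. The \emph{arrangement order} $(\vec x_1,\vec y_1)\geq^a(\vec x_2,\vec y_2)$ is the case where every move is of kind (ii) and merely interchanges $y_i$ and $y_j$.
\end{definition}

Let $\cF$ be the set of decreasing convex functions $f:\R\to[0,\infty)$, and put
\[
S_f(\vec x,\vec y)=\sum_{i=1}^nx_i^+f(y_i).
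\]
The positive part is there only because the intermediate pairs in Definition \ref{def:rc} may have negative coordinates. We write
\[
(\vec x_1,\vec y_1)\leq_\cF(\vec x_2,\vec y_2)
\quad\text{if}\quad
S_f(\vec x_1,\vec y_1)\leq S_f(\vec x_2,\vec y_2)\ \text{ for all }f\in\cF.
\]
The following lemma, proved in the appendix, is all that we need about majorization.

\begin{lemma}\label{lem:key}
Each of the following conditions implies $(\vec x_1,\vec y_1)\leq_\cF(\vec x_2,\vec y_2)$:
\begin{enumerate}
\item[(a)] $(\vec x_2,\vec y_2)$ is oppositely ordered, $\vec x_1\prec_w\vec x_2$ and $\vec y_1\prec^w\vec y_2$;
\item[(b)] $(\vec x_1,\vec y_1)\wrcm(\vec x_2,\vec y_2)$, and in particular $(\vec x_1,\vec y_1)\geq^a(\vec x_2,\vec y_2)$.
\end{enumerate}
\end{lemma}

\section{Poisson Representations and Gamma Limits}\label{sec:poisson}

For $r=1,2$ and $k\geq1$, set
\[
\lambda_{rk}=\frac1k\sum_{i=1}^n\alpha_{ri}(1-p_{ri})^k,\qquad
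T_{rk}=\sum_{j\geq k}\lambda_{rj}.
\]
Since $\sum_kk\lambda_{rk}<\infty$, the random series below have finite means.

\begin{proposition}\label{prop:poisson}
Let $P_{r1},P_{r2},\ldots$ be independent Poisson variables with means $\lambda_{r1},\lambda_{r2},\ldots$, and let $\Pi$ be a unit rate Poisson process. Then
\[
\cN_r\eqd\sum_{k\geq1}kP_{rk}\eqd\sum_{k\geq1}\Pi(T_{rk}).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:transforms} and the series $-\log(1-u)=\sum_{k\geq1}u^k/k$,
\[
E\big(z^{\cN_r}\big)=\exp\Big(\sum_{k\geq1}\lambda_{rk}(z^k-1)\Big)
=\prod_{k\geq1}E\big(z^{kP_{rk}}\big),
\]
which is the first equality. The intervals $(T_{r,k+1},T_{rk}]$ are disjoint and have lengths $\lambda_{rk}$, so we may take $P_{rk}$ to be the number of points of $\Pi$ in the $k$-th one. Then $\Pi(T_{rk})=\sum_{j\geq k}P_{rj}$, and summing over $k$ gives the second equality.
\end{proof}

For $0<\eps<1/\max_{r,i}\beta_{ri}$, let $\cN_r^\eps$ denote $\cN_r$ with $\vec p_r=\eps\vec\beta_r$. As $\eps\to0$, the variable $\eps\cN_r^\eps$ converges in distribution to $\cG_r$, and both orders pass to the limit. The verification is in the appendix.

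\begin{proposition}\label{prop:limit}
If $\cN_1^\eps\leq_{conv}\cN_2^\eps$ for all small $\eps>0$, then $\cG_1\leq_{conv}\cG_2$. The same is true with $\leq_{st}$ in both places.
\end{proposition}

\begin{remark}\label{rem:classical}
These facts are classical. The first equality in Proposition \ref{prop:poisson} is the compound Poisson form of the negative binomial law \cite{Que}. The second is a discrete instance of the construction of Ferguson and Klass \cite{FK}.
\end{remark}

\section{The Convolution Order}\label{sec:conv}

\begin{theorem}\label{thm:conv}
For positive shapes and rates, and success probabilities in $(0,1)$,
\begin{align*}
(\vec\alpha_1,\vec p_1)\leq_\cF(\vec\alpha_2,\vec p_2)&\implies\cN_1\leq_{conv}\cN_2,\\
(\vec\alpha_1,\vec\beta_1)\leq_\cF(\vec\alpha_2,\vec\beta_2)&\implies\cG_1\leq_{conv}\cG_2.
\end{align*}
\end{theorem}

\begin{proof}
The function $f_k(y)=((1-y)^+)^k/k$ belongs to $\cF$, and $\lambda_{rk}=S_{f_k}(\vec\alpha_r,\vec p_r)$. Hence $\lambda_{1k}\leq\lambda_{2k}$ for all $k$. Take Poisson variables $Q_k$ with means $\lambda_{2k}-\lambda_{1k}$, independent of each other and of the $P_{1k}$. By Proposition \ref{prop:poisson},
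\[
\cN_1\eqd\sum_{k\geq1}kP_{1k},\qquad
\cN_2\eqd\sum_{k\geq1}kP_{1k}+\sum_{k\geq1}kQ_k,
\]
so $\cN_1\leq_{conv}\cN_2$.

If $f\in\cF$, then $y\mapsto f(\eps y)$ is in $\cF$. The gamma hypothesis therefore gives $(\vec\alpha_1,\eps\vec\beta_1)\leq_\cF(\vec\alpha_2,\eps\vec\beta_2)$. Thus $\cN_1^\eps\leq_{conv}\cN_2^\eps$, and Proposition \ref{prop:limit} applies.
\end{proof}

Lemma \ref{lem:key} and Theorem \ref{thm:conv} prove parts (1), (2) and (3) of Theorem \ref{thm:main} for both families.

\begin{example}
The condition $\leq_\cF$ is strictly weaker than $\wrcm$. Take $\vec\alpha_1=\vec\beta_1=(2,2)$, $\vec\alpha_2=(3,1)$ and $\vec\beta_2=(1,5)$. Convexity gives $4f(2)\leq3f(1)+f(5)$, so Theorem \ref{thm:conv} applies. The relation $\wrcm$ fails, since no move increases the sum of the rates.
\end{example}

\begin{remark}\label{rem:conv}
When all shapes equal $1$, part (2) for gamma variables says that $\prod_i(s+\beta_{1i})/(s+\beta_{2i})$ is completely monotonic if $\vec\beta_1\prec^w\vec\beta_2$. That case is due to Ball \cite{Ball}. Majorization criteria for logarithmic complete monotonicity of rational functions, the analytic counterpart of comparing L\'evy measures, are developed in \cite{TDJ}.
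\end{remark}

\section{The Usual Stochastic Order}\label{sec:st}

\begin{theorem}\label{thm:st}
For positive shapes and rates, and success probabilities in $(0,1)$,
\begin{align*}
(\vec\alpha_1,\log\vec p_1)\leq_\cF(\vec\alpha_2,\log\vec p_2)&\implies\cN_1\leq_{st}\cN_2,\\
(\vec\alpha_1,\log\vec\beta_1)\leq_\cF(\vec\alpha_2,\log\vec\beta_2)&\implies\cG_1\leq_{st}\cG_2.
\end{align*}
\end{theorem}

\begin{proof}
Let $g_k(y)=\sum_{j\geq k}((1-e^y)^+)^j/j$, so that $T_{rk}=S_{g_k}(\vec\alpha_r,\log\vec p_r)$. This function is continuous and nonnegative, and it vanishes for $y\geq0$. For $y<0$,
\[
g_k'(y)=-e^y\sum_{j\geq k}(1-e^y)^{j-1}=-(1-e^y)^{k-1},
\]
which is negative and increasing. Hence $g_k\in\cF$, and $T_{1k}\leq T_{2k}$ for all $k$. The paths of $\Pi$ are increasing, so Proposition \ref{prop:poisson} gives
\[
\cN_1\eqd\sum_{k\geq1}\Pi(T_{1k})\leq\sum_{k\geq1}\Pi(T_{2k})\eqd\cN_2.
\]
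Thus $\cN_1\leq_{st}\cN_2$.

If $f\in\cF$, then $y\mapsto f(y+\log\eps)$ is in $\cF$. The gamma hypothesis therefore gives $(\vec\alpha_1,\log(\eps\vec\beta_1))\leq_\cF(\vec\alpha_2,\log(\eps\vec\beta_2))$. Thus $\cN_1^\eps\leq_{st}\cN_2^\eps$, and Proposition \ref{prop:limit} applies.
\end{proof}

An oppositely ordered pair remains so when its second vector is replaced by its logarithm. Lemma \ref{lem:key} and Theorem \ref{thm:st} therefore prove parts (4) and (5) of Theorem \ref{thm:main} for both families.

\begin{remark}\label{rem:st}
The step from $T_{1k}\leq T_{2k}$ to $\cN_1\leq_{st}\cN_2$ is an elementary case of the comparison principle in \cite{ST,KM}. For $n=1$, Klenke and Mattner obtain the tail inequalities from a monotone likelihood ratio between the two L\'evy measures. Here they come, for every $n$, from the convexity of $g_k$. Liu and Mao \cite[Theorem 1]{LM} connect majorization with concavity of a transformed L\'evy tail in a different setting, that of convex combinations of i.i.d.\ risks with infinite mean.
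\end{remark}

\appendix

\section{Proofs}

The first proof adapts the standard tangent line argument for the Tomi\'c--Weyl inequality on weak majorization and convex functions; see \cite{MOA} for that inequality.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix $f\in\cF$, and let $f'$ be its right derivative.

(a) Index the second pair so that $\vec x_2$ is decreasing and $\vec y_2$ is increasing. By the rearrangement inequality, a sum $\sum_iu_iv_i$ is largest when the two sequences are sorted in the same direction. So sorting $\vec x_1$ decreasingly and $\vec y_1$ increasingly can only increase $S_f(\vec x_1,\vec y_1)$. It does not affect the hypotheses, and we assume it done. By the convexity of $x\mapsto x^+$ and of $f$,
\begin{align*}
x_{2i}^+f(y_{2i})-x_{1i}^+f(y_{1i})
&=(x_{2i}^+-x_{1i}^+)f(y_{2i})+x_{1i}^+\big(f(y_{2i})-f(y_{1i})\big)\\
&\geq a_i(x_{2i}-x_{1i})+b_i(y_{1i}-y_{2i}),
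\end{align*}
where $a_i=\mathbf 1_{\{x_{1i}>0\}}f(y_{2i})$ and $b_i=x_{1i}^+\,|f'(y_{1i})|$. Both sequences are nonnegative and decreasing in $i$, because their factors are. Put $a_{n+1}=b_{n+1}=0$ and sum by parts:
\begin{align*}
S_f(\vec x_2,\vec y_2)-S_f(\vec x_1,\vec y_1)
\geq{}&\sum_{k=1}^n(a_k-a_{k+1})\sum_{i\leq k}(x_{2i}-x_{1i})\\
&+\sum_{k=1}^n(b_k-b_{k+1})\sum_{i\leq k}(y_{1i}-y_{2i}).
\end{align*}
The two weak majorizations say exactly that the inner sums are nonnegative.

(b) A move of kind (i) or (ii) changes only two terms of $S_f$, and part (a) with $n=2$ applies to them. A move of kind (iii) or (iv) decreases no term.
\end{proof}

For the second proof, recall the continuity theorem \cite[Section XIII.1]{Feller}. Suppose that the Laplace transforms of a sequence of nonnegative random variables converge on $(0,\infty)$ to a function $L$ with $L(0+)=1$. Then $L$ is the Laplace transform of a nonnegative random variable, and the sequence converges to that variable in distribution.

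\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $L_r$ be the Laplace transform of $\cG_r$. By \eqref{eq:transforms}, as $\eps\to0$,
\[
E\big(e^{-s\eps\cN_r^\eps}\big)
=\prod_{i=1}^n\Big(\frac{\beta_{ri}}{\beta_{ri}e^{-s\eps}+(1-e^{-s\eps})/\eps}\Big)^{\alpha_{ri}}
\longrightarrow L_r(s).
\]
So $\eps\cN_r^\eps$ converges in distribution to $\cG_r$. As $\cG_r$ has no atoms, $P(\eps\cN_r^\eps\geq t)\to P(\cG_r\geq t)$ for every $t$. This proves the assertion for $\leq_{st}$.

If $\cN_2^\eps\eqd\cN_1^\eps+Z_\eps$ with $Z_\eps\geq0$ independent of $\cN_1^\eps$, then $E(e^{-s\eps Z_\eps})\to L_2(s)/L_1(s)$. This ratio tends to $1$ as $s\to0$, so it is the Laplace transform of some $Z\geq0$. Taking $Z$ independent of $\cG_1$, we get $\cG_2\eqd\cG_1+Z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball}
K.~Ball, Completely monotonic rational functions and Hall's marriage theorem, \emph{J. Combin. Theory Ser. B} 61 (1994), 118--124.

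\bibitem{BDHP}
M.~E. Bock, P.~Diaconis, F.~W. Huffer and M.~D. Perlman, Inequalities for linear combinations of gamma random variables, \emph{Canad. J. Statist.} 15 (1987), 387--395.

\bibitem{BEP}
P.~J. Boland, E.~El-Neweihi and F.~Proschan, Schur properties of convolutions of exponential and geometric random variables, \emph{J. Multivariate Anal.} 48 (1994), 157--167.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, New York, 1971.

\bibitem{FK}
T.~S. Ferguson and M.~J. Klass, A representation of independent increment processes without Gaussian components, \emph{Ann. Math. Statist.} 43 (1972), 1634--1643.

\bibitem{KM}
A.~Klenke and L.~Mattner, Stochastic ordering of classical discrete distributions, \emph{Adv. in Appl. Probab.} 42 (2010), 392--410; arXiv:0903.1361.

\bibitem{LM}
P.~Liu and T.~Mao, Risk diversification for infinitely divisible distributions, arXiv:2609.25452, 2026.

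\bibitem{MOA}
A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, New York, 2011.

\bibitem{Que}
M.~H. Quenouille, A relation between the logarithmic, Poisson, and negative binomial series, \emph{Biometrics} 5 (1949), 162--164.

\bibitem{ST}
G.~Samorodnitsky and M.~S. Taqqu, Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors, \emph{Ann. Probab.} 21 (1993), 143--160.

\bibitem{TDJ}
H.~Taghavian, R.~Drummond and M.~Johansson, Logarithmically completely monotonic rational functions, arXiv:2302.08773, 2023.

\bibitem{Yu}
Y.~Yu, Stochastic ordering of exponential family distributions and their mixtures, \emph{J. Appl. Probab.} 46 (2009), 244--254.

\bibitem{Zhang}
Y.~Zhang, Stochastic orders for convolution of heterogeneous gamma and negative binomial random variables, arXiv:1811.11360, 2018.

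\bibitem{ZB}
P.~Zhao and N.~Balakrishnan, Ordering properties of convolutions of heterogeneous Erlang and Pascal random variables, \emph{Statist. Probab. Lett.} 80 (2010), 969--974.

\end{thebibliography}

\end{document}
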